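# Sharp Limits of Tensor Trace Maximization for Uniform Hypergraph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many higher-order clustering methods are relaxations of one problem, the maximization of a tensor trace. The known guarantee for this formulation covers a coarse relaxation that averages the tensor to a matrix. We determine what is gained by solving the tensor problem exactly.

We consider planted $m$-uniform hypergraphs, $m\ge3$, with $k$ equal classes, constant background density $q$ and density gap $p$. When $k\to\infty$ and the classes have polynomial size, the orthogonal relaxation has a discontinuous transition at
$$p\,(n/k)^{m/2}=\lambda_c\sqrt{m!\,q(1-q)\,n},$$
for an explicit constant $\lambda_c$. Above this point, $k$-means applied to any global maximizer recovers all but $o(n)$ labels. Below it, the maximizers have vanishing correlation with the classes, and all partitions have asymptotically equal $k$-means cost. For constant $p$, the limit is $k\asymp n^{1-1/m}$.

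We also show that tighter formulations can do worse. The unrelaxed objective selects one giant cluster below an explicit ratio $p/q$. For two classes and $m=3$, the orthogonal relaxation fails over a polynomial range of $p$ in which the matrix method succeeds.

## 1. Introduction

A spectral clustering method is usually justified in two steps. One proposes a combinatorial objective, and then analyzes a tractable relaxation of it. This suggests that a more faithful solution of the objective would give a better partition.

Ghoshdastidar and Dukkipati (2015), referred to below as GD, followed this plan for uniform hypergraphs. They introduced normalized associativity, wrote it as a tensor trace, and relaxed the trace problem to matrices with orthonormal columns. They showed that many higher-order algorithms solve variants of these problems. Their Algorithm 1 relaxes further by fixing all but two modes of the tensor to a constant vector. Their error bound concerns only this last relaxation, and they illustrate it with $k=O(n^{1/(2m)})$ classes.

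This paper asks how far that guarantee could be improved by a perfect solver for the tensor problems. Our main result is the exact threshold of the orthogonal relaxation in the dense model with a growing number of equal classes of polynomial size (Theorem 3). The threshold in $p$ lies a factor of order $k^{m/2-1}\sqrt{\log n}$ below the guarantee of GD. Its constant is the one known for a single Gaussian spike, although here the noise is Bernoulli and there may be polynomially many spikes.

Our second contribution is a pair of examples in which a perfect solver does harm (Theorems 5 and 10). All results concern global maximizers, and no efficient algorithm is claimed.

## 2. Trace Maximization in Planted Hypergraphs

### 2.1. The Model and the Objectives

Throughout, $m\ge3$ and $q\in(0,1)$ are fixed, while $k$ and $p\in(0,1-q]$ may depend on $n$. We write w.h.p. for probability tending to one, and $P_V$ for the orthogonal projection onto $V$.

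**Definition 1 (Planted model).** *The $n=ks$ vertices form classes $C_1,\dots,C_k$ of size $s$. Each set of $m$ distinct vertices is an edge independently, with probability $p+q$ if it lies in one class and $q$ otherwise. The symmetric adjacency tensor $\mathbf W$ is zero at repeated indices.*

This is Example 1 of GD. Let $u_a=1_{C_a}/\sqrt s$ and $U=[u_1\cdots u_k]$, and let $\mathcal U$ be the column space of $U$. We abbreviate $\mathbf W(z,\dots,z)$ to $\mathbf W(z)$. A *frame* is an $n\times k$ matrix $Z$ with orthonormal columns $z_1,\dots,z_k$.

Maximizing normalized associativity over partitions is the problem
$$\underset{S_1,\dots,S_k}{\text{maximize}}\ \sum_{j=1}^k\mathbf W\big(1_{S_j}/\sqrt{|S_j|}\big).\tag{1}$$
Its orthogonal relaxation, problem (5) of GD, is
$$\underset{Z^TZ=I}{\text{maximize}}\ \operatorname{Trace}(\mathbf W\times_1Z^T\cdots\times_mZ^T)=\sum_{j=1}^k\mathbf W(z_j).\tag{2}$$
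Adding the constraint $Z\ge0$ gives the *non-negative relaxation*, which lies between the two.

A frame is rounded by applying $k$-means to its rows. For a partition $\pi$ into $k$ clusters, let $P_\pi$ project onto the span of the cluster indicators. The $k$-means cost is
$$\operatorname{cost}_Z(\pi)=k-\|P_\pi Z\|_F^2 .$$

### 2.2. A Related Rank-One Problem

Let $G(z)=n^{-1/2}\sum g_{i_1\dots i_m}z_{i_1}\cdots z_{i_m}$, with $n^m$ independent standard Gaussian coefficients. Define
$$\lambda_c=\sup\{\lambda\ge0:\ \lambda^2t^m+\log(1-t)+t\le0\ \text{ for all }t\in[0,1)\}.$$
For $m=3$, $\lambda_c\approx1.207$. Set $x_\lambda=0$ for $\lambda<\lambda_c$ and $x_\infty=1$. For $\lambda_c<\lambda<\infty$, let $x_\lambda>0$ be such that $x_\lambda^2$ is the largest root of
$$m\lambda^2t^{m-2}(1-t)=1 .$$

**Theorem 2 (Jagannath, Lopatto and Miolane, 2020).** *For a unit vector $u$ and fixed $\lambda\ge0$, the maximum of $G(z)+\lambda\langle z,u\rangle^m$ over the unit sphere converges in probability to*
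$$M(\lambda)=\begin{cases}E_m,&\lambda\le\lambda_c,\\ \lambda x_\lambda^m+\sqrt{m(1-x_\lambda^2)},&\lambda>\lambda_c,\end{cases}$$
*where $E_m>0$ is a constant. For $\lambda\ne\lambda_c$, the maximizer satisfies $|\langle z,u\rangle|\to x_\lambda$ in probability.*

By Gaussian concentration, the expected maximum has the same limit.

For $\lambda>\lambda_c$, the function in the definition of $\lambda_c$ has positive derivative somewhere. So $m\lambda^2t^{m-2}(1-t)>1$ for some $t$, and the largest root is simple and exceeds $(m-2)/(m-1)$. Differentiating the formula for $M$ then gives
$$x_\lambda^2>\tfrac12,\qquad M'(\lambda)=x_\lambda^m\qquad(\lambda>\lambda_c).\tag{3}$$

## 3. Relation with Existing Results

**Hypergraph partitioning.** The journal version of GD (Ghoshdastidar & Dukkipati, 2017) also analyzes a matrix relaxation. It normalizes associativity by volume, and our Theorem 5 does not concern that variant. For constant $p$, Cole and Zhu (2020) recover order $\sqrt n$ classes in polynomial time. Up to logarithms, the information-theoretic boundary for exact recovery is $p^2s^{m-1}\asymp1$ (Liang et al., 2021). We are not aware of an earlier threshold for (1) or (2).

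**Spiked tensors.** Theorem 2 treats one spike, and Chen et al. (2021) treat detection with a fixed number of spikes. Perturbation bounds for orthogonally decomposable tensors allow many components, but require the noise to be small relative to the signal (Mu et al., 2015). At our threshold, each informative column keeps a constant fraction of its mass outside $\mathcal U$.

**Multiple valleys.** Many Gaussian fields have numerous nearly orthogonal near-maximizers (Chatterjee, 2014; Ding et al., 2015; Subag, 2017). We need polynomially many exactly orthogonal vectors, each nearly optimal for its own class, under common Bernoulli noise. Our construction borrows three ideas:

- log-convexity of overlaps under resampling, from Chatterjee (2014);
- improved concentration for many replicas, from Subag (2024);
- a Ramsey argument on overlaps, as in Gamarnik and Kızıldağ (2023).

**Universality.** Sawhney and Sellke (2024) proved universality of spherical ground states, including for tensor PCA. Lemma 7 is a variant of their result, proved here in the uniform form that we need.

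## 4. Limits of Trace Maximization

### 4.1. Threshold of the Orthogonal Relaxation

Put
$$\nu=\sqrt{m!\,q(1-q)\,n},\qquad \lambda_n=p\,s^{m/2}/\nu .$$

**Theorem 3.** *Suppose that $k\to\infty$, that $s\ge n^{c}$ for some fixed $c>0$, and that $\lambda_n\to\lambda\in[0,\infty]$ with $\lambda\neq\lambda_c$. Then w.h.p. every maximizer $Z$ of (2) satisfies*
$$\tfrac1k\|U^TZ\|_F^2=x_\lambda^2+o(1).$$
*Moreover:*

*(a) If $\lambda<\lambda_c$, then $\operatorname{cost}_Z(\pi)=k-o(k)$ uniformly over all partitions $\pi$.*

*(b) If $\lambda>\lambda_c$, then every partition whose cost is within $o(k)$ of the minimum misclusters $o(n)$ vertices.*

By (3), the correlation jumps from zero to more than one half. Just above the threshold the embedding is still noisy, yet its rounding is almost exact.

**Corollary 4.** *Let $p$ be constant and $k/n^{1-1/m}\to K\in(0,\infty)$. Then conclusion (b) holds if $K<K_*$, and conclusion (a) holds if $K>K_*$, where*
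$$K_*=\left(\frac{p^2}{\lambda_c^2\,m!\,q(1-q)}\right)^{1/m}.$$

This follows because $\lambda=\lambda_c(K_*/K)^{m/2}$.

For comparison, Theorem 5 of GD gives $o(n)$ errors when $ps^{m-1}n^{1-m/2}\gg\sqrt{n\log n}$, that is, when $\lambda_n\gg k^{m/2-1}\sqrt{\log n}$. The information-theoretic boundary is $\lambda_n\asymp k^{-1/2}$, up to logarithms. For polynomial $k$, the threshold of (2) is therefore polynomially separated from both.

### 4.2. The Unrelaxed Objective

Define
$$r_{k,m}=\frac{k^{m/2-1}-1}{1-k^{-m/2}} .$$

**Theorem 5.** *Let $2\le k=o(n)$. The following hold w.h.p.*

*(a) If $\limsup p/(q\,r_{k,m})<1$, every maximizer of (1) has a cluster with $n-o(n)$ vertices.*

*(b) If $\liminf p/(q\,r_{k,m})>1$, every maximizer of (1) misclusters $o(n)$ vertices.*

*(c) If $k\to\infty$ or $p\to0$, every maximizer of the non-negative relaxation has a column whose support has size $n-o(n)$.*

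The condition in (a) always holds when $k\to\infty$. Hence, throughout the range of Theorem 3(b), the relaxation succeeds while the objective that it relaxes fails.

### 4.3. Proof of Theorem 3

We use four lemmas, proved in the appendix. Couple $\mathbf W$ with a hypergraph $\mathbf W^0\le\mathbf W$ whose edges are independent with probability $q$. For an $m$-set $e$, put
$$\xi_e=\frac{\mathbf W^0_e-q}{\sqrt{q(1-q)}},\qquad z_e=\prod_{i\in e}z_i .$$
Define
$$H(z)=\sqrt{\frac{m!}{n}}\sum_e\xi_ez_e,\qquad f(z)=H(z)+\lambda_n\sum_{a=1}^k\langle z,u_a\rangle^m .$$

We often use Talagrand's (1996) inequality. If $F$ is a convex $\ell$-Lipschitz function of $\xi$, then
$$\mathsf P(|F-\mathsf EF|>\tau)\le C\exp(-c'\tau^2/\ell^2).\tag{4}$$
For a maximum of $H$ plus a fixed function over a subset of the unit ball, one can take $\ell=n^{-1/2}$.

The first lemma separates the background, the signal and the noise.

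**Lemma 6.** *For any $k$, w.h.p. $H$ is $O(1)$-Lipschitz on the unit ball, and every unit vector $z$, with $t=\langle z,1_n\rangle$, satisfies*
$$|\mathbf W(z)-qt^m-\nu f(z)|\le C\big(|t|^{m-2}+ps^{m/2-1}\big)+\eta_n\sqrt n .$$
*Here $\eta_n=O(1)$, and $\eta_n\to0$ if $k\to\infty$ or $p\to0$.*

The next lemma bounds the value of a single column.

**Lemma 7.** *Fix $\mu\ge0$ and let $d=o(n)$. Uniformly over subspaces $V$ of dimension at most $d$,*
$$\mathsf E\max_{\|z\|\le1}\big\{H(z)+\mu\|P_Vz\|^m\big\}\le M(\mu)+o(1).$$
*Also, $\mathsf E\max_{\|z\|=1}H(z)\to E_m$.*

The main step is that $k$ orthonormal columns can attain this bound on average.

**Lemma 8.** *Under the assumptions of Theorem 3 with $\lambda<\infty$, w.h.p. some frame satisfies $\sum_jf(z_j)\ge kM(\lambda)-o(k)$.*

Finally, the background occupies only one column.

**Lemma 9.** *Under the assumptions of Theorem 3, w.h.p. every maximizer of (2) maximizes $\sum_jf(z_j)$ over frames up to an error $o(k(1+\lambda_n))$.*

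**A bound for all partitions.** Suppose first that $\lambda<\infty$. Put $\mu=\max(\lambda,\lambda_c)$, so that $M(\mu)=M(\lambda)$. Let $V_\pi$ be spanned by $\mathcal U$ and the cluster indicators of $\pi$. We claim that w.h.p., for all frames and all $\pi$,
$$\sum_j\big(H(z_j)+\mu\|P_{V_\pi}z_j\|^m\big)\le kM(\lambda)+o(k).\tag{5}$$

For fixed $\pi$, Lemma 7 bounds the expected maximum of the left side, since $\dim V_\pi\le2k$. As $\|\sum_jz_j^{\otimes m}\|_F^2=k$, this maximum is $\sqrt{k/n}$-Lipschitz in $\xi$. By (4), a deviation of $\varepsilon k$ has probability at most $Ce^{-c'\varepsilon^2kn}$. There are at most $k^n$ partitions and $\log k=o(k)$, so (5) follows.

Let $Z$ maximize (2). Lemmas 8 and 9 give
$$\sum_jf(z_j)\ge kM(\lambda)-o(k).\tag{6}$$
Since $f(z)\le H(z)+\lambda_n\|P_{\mathcal U}z\|^m$, subtracting (6) from (5) yields, uniformly in $\pi$,
$$\sum_j\big(\mu\|P_{V_\pi}z_j\|^m-\lambda\|P_{\mathcal U}z_j\|^m\big)=o(k).\tag{7}$$

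**Below the threshold.** Here $\mu>\lambda$. So (7) and Jensen's inequality give $\|P_{V_\pi}Z\|_F^2=o(k)$. This bounds both $\|U^TZ\|_F^2$ and $\|P_\pi Z\|_F^2$, as required.

**Above the threshold.** Here $\mu=\lambda$. Using $(a^2+b^2)^{m/2}-a^m\ge b^m$ for $a,b\ge0$ in (7), we get
$$\|(P_{V_\pi}-P_{\mathcal U})Z\|_F^2=o(k).\tag{8}$$

Lemma 7 and (4) show that $f\le M(\lambda)+o(1)$ on the sphere. By (6), all but $o(k)$ columns have $f(z_j)=M(\lambda)+o(1)$. For such a column, put $y=\|P_{\mathcal U}z_j\|$. Applying Lemma 7 and (4) with the parameters $\lambda$ and $\lambda\pm\varepsilon$ gives
$$\sum_a\langle z_j,u_a\rangle^m=y^m-o(1),\qquad \pm\varepsilon y^m\le M(\lambda\pm\varepsilon)-M(\lambda)+o(1).$$
Letting $\varepsilon\to0$ and using (3), we find $y=x_\lambda+o(1)$.

The sum on the left is at most $y^2\max_a|\langle z_j,u_a\rangle|^{m-2}$. Hence $P_{\mathcal U}z_j=\pm x_\lambda u_a+o(1)$ for some $a$. By Bessel's inequality, two such columns cannot share $a$, because $2x_\lambda^2>1$. Together with (8), this gives a signed permutation matrix $\Pi$ such that, uniformly in $\pi$,
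$$\|P_{V_\pi}Z-x_\lambda U\Pi\|_F^2=o(k).\tag{9}$$

If $\lambda=\infty$, comparing $Z$ with $U$ in Lemma 9 gives $\sum_{j,a}\langle z_j,u_a\rangle^m\ge k-o(k)$. All but $o(k)$ columns are then $\pm u_a+o(1)$, so (9) holds in this case too.

**Rounding.** Equation (9) gives the stated correlation, and also
$$\operatorname{cost}_Z(\pi)=k-x_\lambda^2\|P_\pi U\|_F^2+o(k).$$
The planted partition has $\|P_\pi U\|_F^2=k$. Let $N_{ab}$ count the vertices of class $a$ in cluster $b$ of a nearly optimal partition. Then
$$k-o(k)\le\|P_\pi U\|_F^2=\sum_b\frac{\sum_aN_{ab}^2}{s\sum_aN_{ab}}\le\frac1s\sum_b\max_aN_{ab}.$$

Label each cluster by its most frequent class. This labels $n-o(n)$ vertices correctly, so $k-o(k)$ distinct labels occur. Only $o(k)$ labels are therefore repeated, and their classes contain $o(n)$ vertices. The other labels match clusters to classes one-to-one, which proves (b). ∎

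### 4.4. Proof of Theorem 5

Put $t_j=\langle z_j,1_n\rangle$, so that $\sum_jt_j^2\le n$ for every frame.

Suppose that $k\to\infty$ or $p\to0$. By Lemma 6, the objective is $q\sum_jt_j^m+o(n^{m/2})$ uniformly over frames. A partition with $k-1$ singletons has value $(q-o(1))n^{m/2}$. Hence every maximizer of (1), or of the non-negative relaxation, has $\max_jt_j^2=n-o(n)$. Since $t_j^2\le|\operatorname{supp}z_j|$, this proves (c), and also (a) in these cases.

Passing to subsequences, we may now assume that $k$ is fixed and that $p$ has a positive limit, again written $p$. For a cluster $S$, put $y_a=|S\cap C_a|/s$ and $y=\sum_ay_a$. By Lemma 6, its contribution to (1), divided by $s^{m/2}$, is within $o(1)$ of
$$qy^{m/2}+p\,y^{-m/2}\sum_ay_a^m\ \le\ y\,\psi(y),$$
where
$$\psi(y)=\begin{cases}(p+q)y^{m/2-1},&0\le y\le1,\\ qy^{m/2-1}+py^{-m/2},&1\le y\le k.\end{cases}$$

The function $\psi$ increases on $[0,1]$ and is strictly convex in $\log y$ on $[1,k]$. Its maximum can therefore occur only at $1$ or $k$. Moreover, $\psi(k)>\psi(1)$ exactly when $p/q<r_{k,m}$.

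The masses $y$ of the clusters sum to $k$. In the limit, the planted partition attains $k\psi(1)$ and a giant cluster attains $k\psi(k)$.

- If $\psi(k)>\psi(1)$, every limiting optimum has a cluster of mass $k$.
- If $\psi(1)>\psi(k)$, every cluster of a limiting optimum has $\sum_ay_a=\sum_ay_a^m=1$, so it is a class.

Compactness of the set of mass matrices completes the proof. ∎

## 5. Bi-partitioning 3-Uniform Hypergraphs

The planted experiments of GD use two classes, $q=0.2$ and $p\le0.1$. Since $r_{2,3}\approx0.64$ and $r_{2,4}=4/3$, these parameters fall under Theorem 5(a) for both $m=3$ and $m=4$. With equal classes and large $n$, Algorithm 1 recovers the classes there although the optimum of (1) is trivial.

For $m=3$, the orthogonal relaxation also loses to Algorithm 1.

**Theorem 10.** *Let $m=3$, $k=2$, $p\to0$ and $\sigma=(1_{C_1}-1_{C_2})/\sqrt n$. Uniformly over maximizers $Z$ of (2), in probability,*
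$$\|Z^T\sigma\|\to\begin{cases}1&\text{if }p\sqrt n\to\infty,\\0&\text{if }p\sqrt n\to0.\end{cases}$$

By the bound of GD, Algorithm 1 makes $o(n)$ errors as soon as $p\gg\sqrt{\log n}/n$.

*Proof.* Let $u=1_n/\sqrt n$, $\alpha=\langle z,u\rangle$, $\beta=\langle z,\sigma\rangle$ and $Q=q+p/4$. Lemma 6 gives
$$\mathbf W(z)=n^{3/2}\big(Q\alpha^3+\tfrac34p\,\alpha\beta^2\big)+N(z),$$
where $N$ is a cubic form that equals $\nu H(z)+O(\sqrt n|\alpha|)+o(\sqrt n)$ on the sphere. In particular, $N$ is $O(\sqrt n)$-Lipschitz.

Let $\Phi$ be the sum of the bracketed term over the two columns. Order the columns so that $|\alpha_1|\ge|\alpha_2|$, and put $\theta=\sqrt{1-\alpha_1^2}$. Then $|\alpha_2|,|\beta_1|\le\theta$ and $\alpha_1^3+\alpha_2^3\le1-\theta^2/4$.

Any frame $(u,y)$ has $\Phi=Q$, so a maximizer has $\Phi\ge Q-O(1/n)$. This forces $\theta\to0$ and $z_1=u+o(1)$. Consequently,
$$\Phi-Q\le-\big(\tfrac32q-o(1)\big)\theta^2+\tfrac34p\,\theta\beta_2^2\le(1+o(1))\frac{3p^2}{32q}\beta_2^4.\tag{10}$$

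Rotating the frame $(u,\sigma)$ through the angle $p/(4q)$ gives $\Phi-Q=(1+o(1))\,3p^2/(32q)$. If $p^2n\to\infty$, this gain dominates the $O(1/n)$ contribution of $N$, and (10) forces $\beta_2^2\to1$.

If $p^2n\to0$, then (10) gives $n^{3/2}(\Phi-Q)\le o(\sqrt n)$. By Lemma 7 and (4), w.h.p. $\max H=E_3+o(1)$ and
$$H(z)+\lambda_c\|P_{\mathcal U}z\|^3\le E_3+o(1)\quad\text{for all unit }z.\tag{11}$$
So a maximizer of $H$ is within $o(1)$ of a unit vector $y\perp u$. Compare $Z$ with $(u,y)$, using $N(z_1)=N(u)+o(\sqrt n)$. This gives $H(z_2)\ge E_3-o(1)$, and (11) forces $\beta_2\to0$. Finally, $|\beta_1|\le\theta\to0$. ∎

## 6. Concluding Remarks

In the dense model with many equal classes of polynomial size, solving the orthogonal trace problem lowers the required signal to $\lambda_n>\lambda_c$. Below that value, its solution has vanishing correlation with the classes. Restoring the discrete or non-negativity constraints destroys recovery in this regime.

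Theorem 3(a) shows that every partition is a $(1+o(1))$-approximate $k$-means solution. It does not exclude a rounding procedure that exploits lower-order features of $Z$, such as exact $k$-means. We also leave open the critical case $\lambda=\lambda_c$, sparse backgrounds, and the threshold of (2) for general fixed $k$.

## Appendix: Proofs of the Lemmas

Besides (4), we use three standard tools. Put $\kappa=(\log n)/\sqrt n$.

**(T1) Operator norm** (Tomioka & Suzuki, 2014). Consider a degree-$m$ form in $N$ variables with independent centred coefficients of sub-Gaussian norm at most $K$. With probability at least $1-2e^{-\tau^2}$, its supremum and Lipschitz constant on the unit ball are at most $CK(\sqrt N+\tau)$.

Thus $H$, $G$ and their sub-sums over fixed index sets have Lipschitz constants with bounded moments. Their expected maxima change by $o(1)$ on passing to $1/n$-nets.

**(T2) Lindeberg replacement** (Chatterjee, 2005). Let $T$ be finite with $\log|T|=O(n\log n)$, and let $b$ be any function on $T$. Replacing the $\xi_e$, $e\in\mathcal E$, by standard Gaussians changes $\mathsf E\max_T(H+b)$ by at most
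$$C\Big(\sqrt n\,\log^2n\sum_{e\in\mathcal E}\max_{z\in T}|z_e|^3\Big)^{1/3}.$$
Indeed, the soft maximum with parameter $\beta$ has error at most $\log|T|/\beta$. Its third derivative in $\xi_e$ is $O(\beta^2n^{-3/2}\max_T|z_e|^3)$. One replaces the variables one at a time and optimizes $\beta$.

**(T3) Suprema with small variance** (Klein & Rio, 2005). Let $F=\sup_t\sum_eY_{e,t}$ over a countable index set. Suppose that the processes $Y_{e,\cdot}$ are independent, centred and bounded by $b$, and that each sum has variance at most $\varsigma^2$. Then
$$\mathsf P(F\ge\mathsf EF+\tau)\le\exp\Big(-\frac{\tau^2}{2\varsigma^2+4b\,\mathsf EF+3b\tau}\Big).$$

### A. Proof of Lemma 6

Let $D(y)=m!\sum_ey_e$. By inclusion–exclusion over coinciding indices, and since $|\sum_iy_i^j|\le\|y\|^j$ for $j\ge2$,
$$|D(y)-\langle y,1_n\rangle^m|\le C\|y\|^2\big(|\langle y,1_n\rangle|+\|y\|\big)^{m-2}.$$
Apply this to each term of $\mathsf E\mathbf W(z)=qD(z)+p\sum_aD(z|_{C_a})$. The result is $qt^m+\nu\lambda_n\sum_a\langle z,u_a\rangle^m$, with error $O(1+|t|^{m-2}+ps^{m/2-1})$.

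The centred part of $\mathbf W^0$ is $\nu H$, which is controlled by (T1). The centred part of $\mathbf W-\mathbf W^0$ is block diagonal, so its operator norm is at most that of its worst block. By (T1), this is w.h.p. $O(K_p\sqrt{s+\log n})$, where $K_p$ is the sub-Gaussian norm of a centred Bernoulli($p$) variable. Finally, $K_p$ is bounded and tends to zero with $p$. ∎

### B. Proof of Lemma 7

An $\varepsilon$-net of the unit sphere of $V$ has $e^{o(n)}$ points. By (4), it therefore suffices to bound $\mathsf E\max_{\|z\|\le1}\{H(z)+\mu\langle z,v\rangle^m\}$ uniformly over unit vectors $v$.

**Fixing the large coordinates.** Given $z$, let $S=\{i:|z_i|>\kappa\}$, so that $|S|\le n/\log^2n$. Round $z|_S$ towards zero to a vector $y$ on the grid of spacing $n^{-2}$. This has a negligible effect, and there are only $e^{o(n)}$ pairs $(S,y)$.

By (4) again, we may fix $(S,y)$. We then maximize over $z=y+w$, where $w$ is supported on $S^c$, $\|w\|^2\le1-\|y\|^2$ and $\|w\|_\infty\le\kappa$. Group the terms by whether zero, one, or at least two indices lie outside $S$:
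$$H(y+w)=H_0+\langle h,w\rangle+H_2(w),\qquad G(y+w)=G_0+\langle g,w\rangle+G_2(w).$$
In each expansion the three parts are independent, and the first has mean zero.

**The nonlinear part.** The edges in $H_2$ satisfy
$$\sum_e\max|z_e|^3=O\big((n\kappa^3)^2\big)=O(n^{-1}\log^6n).$$
By (T2), we may make their coefficients Gaussian at a cost of $o(1)$. Adding the independent Gaussian terms with repeated indices can only increase the expected maximum, by Jensen's inequality. So can dropping the constraint on $\|w\|_\infty$. The expected maximum is thus at most $\mathsf E\Psi(h)+o(1)$, where
$$\Psi(h)=\mathsf E_{G_2}\max_{\|w\|^2\le1-\|y\|^2}\big\{\langle h,w\rangle+G_2(w)+\mu\langle y+w,v\rangle^m\big\}.$$

**The linear part.** The function $\Psi$ is convex, 1-Lipschitz, and invariant under orthogonal maps of $\mathbb R^{S^c}$ that fix $v|_{S^c}$. On the orthogonal complement of $v|_{S^c}$, it is therefore a non-decreasing function of the norm.

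Put $r=\sqrt m\|y\|^{m-1}$. The coordinates of $g$ are independent Gaussians of variance $r^2/n$. Those of $h$ are independent and centred, with variance at most $r^2/n$ and fourth moment $O(n^{-2})$. So the components of $g$ and $h$ along $v|_{S^c}$ are $o(1)$ in mean, and
$$\mathsf E(\|h\|-r)_+=o(1),\qquad\mathsf E\big|\|g\|-r\big|=o(1).$$
It follows that $\mathsf E\Psi(h)\le\mathsf E\Psi(g)+o(1)$. By Theorem 2 and homogeneity, this is at most $M(\mu)+o(1)$.

**The last assertion.** A maximizer of $G$ can be taken uniform on the sphere, so w.h.p. its entries are bounded by $\kappa$. On such vectors, the terms with repeated indices have variance $O(\kappa^2/n)$, and their expected maximum over a $1/n$-net is $o(1)$. Removing them and applying (T2) gives $\mathsf E\max H\ge E_m-o(1)$. The matching upper bound is the case $\mu=0$. ∎

### C. Proof of Lemma 8

Write $x=x_\lambda$, $\mu=\max(\lambda,\lambda_c)$ and
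$$g_*=M(\lambda)-\lambda x^m=M(\mu)-\mu x^m .$$
Let $T_a$ consist of the vectors $xu_a+w$ such that
$$w|_{C_a}=0,\quad\|w\|^2=1-x^2,\quad\|w\|_\infty\le\kappa,\quad\|w|_{C_b}\|^2\le2/k\ \text{ for all }b .$$

**Step 1: one column.** We show that
$$\mathsf E\max_{T_a}H\ge g_*-o(1).\tag{12}$$

Take a maximizer $z$ in Theorem 2 with $u=u_a$. We may assume $\langle z,u_a\rangle\to x$. For even $m$ this is a choice of sign. For odd $m$ and $x>0$, the opposite sign would require $G(z)\to M(\lambda)+\lambda x^m>E_m$, which is impossible. Hence $G(z)\to g_*$.

By invariance, the direction of $z$ orthogonal to $u_a$ can be taken uniform. Since $k\to\infty$ and $s\ge n^c$, the vector $z$ is w.h.p. within $o(1)$ of $T_a$. This proves (12) for $G$.

On $T_a$ we have $\|z\|_\infty\sqrt{\log n}=o(1)$, so terms with repeated indices are negligible as before. Edges inside $C_a$ contribute a centred quantity that does not depend on $w$. The remaining edges satisfy
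$$\sum_e\max_{T_a}|z_e|^3\le Cn\kappa^3\big(s^{-1/2}+n\kappa^3\big)^{m-1}=o(n^{-1/2}\log^{-2}n).$$
Now (T2) gives (12).

**Step 2: resampled copies.** Call an $m$-set *private to class $a$* if at least $m-1$ of its vertices lie in $C_a$. Since $m\ge3$, no set is private to two classes. Call all other $m$-sets *shared*, and let $X$ be the restriction of $\xi$ to them.

A *$\rho$-copy* keeps each $X_e$ independently with probability $\rho$ and draws all its other entries afresh. Different copies are independent given $X$, and each has the law of $\xi$.

Fix $a$. For each copy, select by a fixed rule a maximizer $xu_a+w$ of its form $H$ on $T_a$. We will need the following identity. For $z,z'\in T_a$ with $R=\langle w,w'\rangle$,
$$m!\sum_{e\text{ shared}}z_ez'_e=\sum_{l=2}^m\binom mlx^{2(m-l)}R^l+o(1).\tag{13}$$
The sum on the right accounts for all ordered tuples with at least two positions outside $C_a$. Tuples with a repeated index contribute $O(\|z\|_\infty\|z'\|_\infty)$. Tuples private to another class contribute at most $m(2/k)^{m-2}$ in absolute value.

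**Step 3: weakly correlated copies.** We claim that there is $\rho_0\in(0,1)$, depending only on $m$, such that two $\rho_0$-copies satisfy
$$\mathsf P(|\langle w,w'\rangle|>\delta)\le e^{-\Omega(n)}\quad\text{for every fixed }\delta\in(0,1).\tag{14}$$

Let $r$ range over the finitely many numbers $2^i\delta^2/2\le1$, $i\ge0$, and put
$$\Delta(r)=\mu\big[(x^2+r/4)^{m/2}-x^m\big]\ge c_m\big(x^{m-2}r+r^{m/2}\big).$$
For $R\in[r,2r]$, the sum on the right of (13) is at most $C_0\Delta(r)^2$, where $C_0\ge1$ depends only on $m$. Choose $\rho_0$ with $C_0\rho_0^2=1/100$. With $\Delta_0=\Delta(\delta^2/2)$, choose an integer $J>\max(100/\Delta_0^2,\,2/\delta^2)$.

Take $J$ copies, with forms $H_j$, and put $H_j^\circ(z)=H_j(z)-H_j(xu_a)$. Call a tuple in $T_a^J$ *$r$-aligned* if $\langle w_i,w_j\rangle\in[r,2r]$ for all $i\ne j$.

The mean $\bar w$ of an $r$-aligned tuple has norm at least $\sqrt r$. Fix a $1/2$-net, with at most $5^n$ points, of the unit vectors supported outside $C_a$. Some net point $v$ then satisfies $\langle\bar w,v\rangle\ge\sqrt r/2$. Let $F_{r,v}$ be the maximum of $J^{-1}\sum_jH_j^\circ(z_j)$ over the $r$-aligned tuples with this property, when any exist.

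Apply Lemma 7 to $V=\operatorname{span}(u_a,v)$. Since $t\mapsto(x^2+t^2)^{m/2}$ is convex,
$$\mathsf EF_{r,v}\le M(\mu)-\mu(x^2+r/4)^{m/2}+o(1)=g_*-\Delta(r)+o(1).$$

Next apply (T3), grouping the $J$ variables of each edge. By (13), the variances are at most
$$\frac1n\Big(\frac1J+C_0\rho_0^2\Delta(r)^2+o(1)\Big)\le\frac{\Delta(r)^2/50+o(1)}{n}.$$
Every edge in $H_j^\circ$ has a vertex outside $C_a$, so the summands are bounded by
$$Cn^{-1/2}\kappa\max(\kappa,s^{-1/2})^{m-1}=o(1/n).$$
Hence, for large $n$, $F_{r,v}$ exceeds its mean by $\Delta(r)/3$ with probability at most $e^{-2n}$. Take a union bound over $r$ and $v$. Except with probability $e^{-\Omega(n)}$, every aligned tuple has average value at most $g_*-2\Delta_0/3+o(1)$.

By (12) and (4), each selected maximizer has $H_j^\circ(z_j)\ge g_*-\Delta_0/3$, except with probability $e^{-\Omega(n)}$. So the $J$ selected maximizers are aligned with probability $e^{-\Omega(n)}$.

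Now take copies $0,1,\dots,N$, for a large constant $N$, and suppose that $|\langle w_0,w_j\rangle|>\delta$ for all $j\ge1$. At least half of these inner products have the same sign. Colour the pairs among those indices by the dyadic interval $[r,2r)$ containing $\langle w_i,w_j\rangle$, with one extra colour for values below $\delta^2/2$.

Ramsey's theorem gives $J$ indices whose pairs share a colour. Their mean has $\|\bar w\|^2>\delta^2$. The extra colour would give $\|\bar w\|^2\le1/J+\delta^2/2<\delta^2$, so these $J$ maximizers are aligned. Thus the event that we supposed has probability $e^{-\Omega(n)}$.

Given $X$ and copy $0$, the other copies are independent and identically distributed. By Jensen's inequality, the same event has probability at least $\mathsf P(|\langle w,w'\rangle|>\delta)^N$. This proves (14).

**Step 4: strongly correlated copies.** Let $d=2k$. For two $\rho$-copies, put
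$$\varphi(\rho)=\mathsf E\langle w,w'\rangle^d=\mathsf E\big\|\mathsf E[w^{\otimes d}\mid X]\big\|_F^2 .$$
Average $w^{\otimes d}$ over the private entries, and expand the result in the orthonormal monomials of the shared entries. Resampling multiplies a monomial of degree $l$ by $\rho^l$. Therefore $\varphi(\rho)=\sum_la_l\rho^{2l}$, with $a_l\ge0$ and $\sum_la_l\le1$. Hölder's inequality gives
$$\varphi(\rho_0^\gamma)\le\varphi(\rho_0)^\gamma\qquad(0<\gamma<1).$$

By (14), $\varphi(\rho_0)\le\delta^d+e^{-\Omega(n)}$ for every fixed $\delta$. Since $d=o(n)$, we get $\varphi(\rho_0)^{1/d}\to0$. Hence $\varphi(\rho)^{1/d}\to0$ for every fixed $\rho\in(\rho_0,1)$.

Let $V$ be a random subspace of dimension at most $d$ that is independent of the copy given $X$. For every unit $v$, we have $\mathsf E[\langle w,v\rangle^d\mid X]\le\|\mathsf E[w^{\otimes d}\mid X]\|_F$. Summing over a $1/2$-net of the unit sphere of $V$ gives $\mathsf E\|P_Vw\|^d\le10^d\varphi(\rho)^{1/2}$. Consequently,
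$$\mathsf E\|P_Vw\|^2\le100\,\varphi(\rho)^{1/d}\to0.\tag{15}$$
All these bounds are uniform in $a$.

**Step 5: the frame.** Fix $\rho\in(\rho_0,1)$. For each class $a$, take a $\rho$-copy $\xi^{(a)}$, but use the true entries of $\xi$ on the sets private to $a$. These entries are independent of $X$ and disjoint for different classes. So the copies keep their conditional laws and remain independent given $X$. Let $z_a=xu_a+w_a$ be the selected maximizer on $T_a$.

The conditional mean $\mathsf E[\xi_e\mid\xi^{(a)}]$ is $\xi_e^{(a)}$ on sets private to $a$, is $\rho\xi_e^{(a)}$ on shared sets, and is zero otherwise. Hence
$$\mathsf EH(z_a)=\mathsf EH^{(a)}(z_a)-(1-\rho)\,\mathsf EH^{(a)}_{\rm shared}(z_a)-\mathsf EH^{(a)}_{\rm other}(z_a),$$
where the last form sums over sets private to other classes.

The second term is $O(1-\rho)$ by (T1). On $T_a$, the last form has squared coefficients summing to $O(1/(kn))$. Hoeffding's inequality and an $\varepsilon$-net bound its expected supremum by $C\varepsilon+C\sqrt{\log(3/\varepsilon)/k}$. As $\varepsilon$ is arbitrary, this term is $o(1)$. By (12),
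$$\mathsf EH(z_a)\ge g_*-C(1-\rho)-o(1).$$

Now orthogonalize in order. Put $V_a=\mathcal U+\operatorname{span}(\tilde w_1,\dots,\tilde w_{a-1})$. Let $\tilde w_a$ be a vector nearest to $w_a$ among those in $V_a^\perp$ of length $\sqrt{1-x^2}$. Then $\|\tilde w_a-w_a\|\le2\|P_{V_a}w_a\|$, which tends to zero in mean square by (15).

The vectors $\tilde z_a=xu_a+\tilde w_a$ form a frame, and $f(\tilde z_a)=H(\tilde z_a)+\lambda_nx^m$. By (T1) and the Cauchy–Schwarz inequality,
$$\mathsf E\max_Z\sum_jf(z_j)\ge k\big(M(\lambda)-C(1-\rho)-o(1)\big).$$
Let $\rho\uparrow1$ after $n\to\infty$, and apply (4) with $\ell=\sqrt{k/n}$. ∎

### D. Proof of Lemma 9

Put $B=k\sqrt n(1+\lambda_n)$. Since $k\to\infty$ and $k=o(n)$, we have $B=o(n^{m/2})$. By Lemma 6, every frame has value
$$q\sum_jt_j^m+O(B+n^{m/2-1}),\qquad t_j=\langle z_j,1_n\rangle .$$

Order the columns of a maximizer so that $|t_1|$ is largest, and put $\tau=\sum_{j\ge2}t_j^2$. For $j\ge2$ we have $t_j^2\le n/2$, so
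$$\sum_j|t_j|^m\le n^{m/2}-n^{m/2-1}\tau/4 .$$
Comparison with a frame containing $1_n/\sqrt n$ gives $\tau=O(1+Bn^{1-m/2})$. Therefore
$$\sum_{j\ge2}|t_j|^m\le\tau^{m/2}=O\big(1+B\,(B/n^{m/2})^{m/2-1}\big)=o(B).$$
Using $|t|^{m-2}\le1+|t|^m$ in Lemma 6, we obtain
$$\sum_{j\ge2}\mathbf W(z_j)=\nu\sum_{j\ge2}f(z_j)+o(B).\tag{16}$$

Let the frame $Z'$ maximize $\sum_jf(z'_j)$. Choose a plane $L'$ orthogonal to its columns, and a plane $L$ containing $1_n$ and $z_1$. There is an orthogonal map $A$ that takes $L'$ to $L$ and is the identity on $(L+L')^\perp$. It satisfies $\|AZ'-Z'\|_F\le4$. Since $f$ is $O(1+\lambda_n)$-Lipschitz, applying $A$ changes $\sum_jf(z'_j)$ by $O((1+\lambda_n)\sqrt k)$.

The columns $z_1,Az'_2,\dots,Az'_k$ form a frame. Its last $k-1$ columns are orthogonal to $1_n$, so it also satisfies (16). Compare it with the maximizer $Z$ and cancel $\mathbf W(z_1)$. Restoring the first column in each sum of $f$ costs $O(1+\lambda_n)$, and we conclude that
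$$\sum_jf(z_j)\ge\sum_jf(z'_j)-o\big(k(1+\lambda_n)\big).\qquad∎$$
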